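\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{A short proof of the asymptotic properties of censoring-based estimators for heavy-tail count distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong consistency and joint asymptotic normality of the censoring-based estimators of Di Noia, Marcheselli, Pisani and Pratelli are derived from one elementary almost sure expansion, which holds under weaker conditions than their theorem and covers the whole discrete stable family.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Several models for heavy-tailed counts have a simple probability generating function (p.g.f.) but neither a tractable likelihood nor a finite mean. A standard example is the discrete stable family of \cite{Steutel}, whose estimation is studied, e.g., by \cite{Marcheselli} and \cite{Doray}. For such models, \cite{DiNoia} censor the observations by Geometric random variables (r.v.s) with a data-driven parameter, compute a moment estimator, and average it over the censoring. Their main theorem (their Proposition 2) states that the resulting estimators are strongly consistent and jointly asymptotically normal. Their proof, the only one we know of, compares the estimator with an auxiliary statistic, proves consistency of the latter, and then starts a second series of expansions to obtain normality.

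We give a shorter proof by linearizing \emph{before} averaging over the censoring. The censoring noise then cancels exactly from the linear term and no auxiliary statistic is needed. The outcome is a single expansion, valid for almost every sequence of observations, from which both conclusions follow. The only limit theorems used are the Strong Law of Large Numbers, the Central Limit Theorem and Slutsky's Theorem.

The ingredients are classical. The bound of order $1/n$ on the conditional variance of the censored mean already appears in \cite{DiNoia}. Averages evaluated at an estimated point are treated by \cite{Randles} and \cite{Glynn}. The same type of expansion is used by \cite{Barabesi} in the Laplace transform version of the method, where the estimators involve no conditional expectation. Our bound on the remainder is the usual device in the proof of Korovkin's theorem \citep{Korovkin}, and growth conditions such as ours are familiar from the Delta method for moments (see e.g. \citealp{Oehlert}).

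Section \ref{sec:censoring} states the expansion and the theorem, Section \ref{sec:stable} deals with discrete stable distributions, and Section \ref{sec:disc} compares the two arguments. The proofs are collected in the Appendix.

\section{Asymptotics of estimation by censoring}
\label{sec:censoring}
Let $X_1,X_2,\dots$ be independent copies of a r.v. $X$ with values in $\mathbb{N}_0$ and p.g.f. $g$. No moment of $X$ is assumed finite. Write $\widehat g(s)=n^{-1}\sum_{i=1}^n s^{X_i}$ and $\E_n=\E[\,\cdot\,|X_1,\dots,X_n]$. The censoring parameter $p_*\in\,]0,1]$ is a function of $X_1,\dots,X_n$. Given the sample, $T_1,\dots,T_n$ are independent Geometric r.v.s, each exceeding $k\in\mathbb{N}_0$ with probability $(1-p_*)^k$, and the censored mean is
$$\widehat m=n^{-1}\sum_{i=1}^nX_i\mathbf{1}_{\{X_i<T_i\}}.$$

Fix $p\in\,]0,1[$, which will be the limit of $p_*$. The parameters satisfy $\theta_1=f_1(P_0)$ and $\theta_2=f_2(P_1)$, where
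$$P_0=\big(p,g(1-p),\E[X(1-p)^X]\big),\qquad P_1=\big(p,g(1-p),\theta_1\big).$$
Here $f_1(x,y,z)$ is a known function defined for $(x,y)$ near $(p,g(1-p))$ and $z\geq0$, while $f_2(x,y,z)$ is a known function defined near $P_1$. The estimators of \cite{DiNoia} are
\begin{equation}\label{est}
\widehat\theta_1^*=\E_n\big[f_1(p_*,\widehat g(1-p_*),\widehat m)\big],\qquad
\widehat\theta_2^*=f_2(p_*,\widehat g(1-p_*),\widehat\theta_1^*).
\end{equation}
The conditional expectation is a finite sum. If an argument falls outside the domain of $f_1$ or $f_2$, the estimator may be given any value.

To describe the linear part of \eqref{est}, put
$$h_k(x)=\big(x,\,(1-x)^k,\,k(1-x)^k\big),\qquad k\in\mathbb{N}_0.$$
Since $k^3(1-p/2)^k$ is bounded in $k$, the functions $h_k,h_k',h_k''$ are bounded on $[p/2,1]$ uniformly in $k$. Note that $P_0=\E[h_X(p)]$, and define
$$b=\E[h_X'(p)]=\big(1,\,-\E[X(1-p)^{X-1}],\,-\E[X^2(1-p)^{X-1}]\big),$$
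\begin{equation}\label{D}
D_n=\frac1n\sum_{i=1}^nh_{X_i}(p)-P_0+(p_*-p)\,b,\qquad \delta_n=|D_n|+n^{-1/2},
\end{equation}
where $|\cdot|$ is the Euclidean norm.

\begin{prop}\label{expansion}
Let $f_1$ be differentiable at $P_0$, let $f_2$ be differentiable at $P_1$, and let $A$ be the $2\times3$ matrix with rows
$$A_1=\nabla f_1(P_0),\qquad
A_2=\Big(\frac{\partial f_2}{\partial x}(P_1),\frac{\partial f_2}{\partial y}(P_1),0\Big)+\frac{\partial f_2}{\partial z}(P_1)A_1.$$
Assume that, for some constant $K$ and some neighborhood $N$ of $(p,g(1-p))$,
\begin{equation}\label{growth}
|f_1(x,y,z)|\leq K(1+z^2)\qquad\text{on }N\times[0,\infty[.
\end{equation}
If $p_*\to p$ almost surely, then almost surely $\delta_n\to0$ and
\begin{equation}\label{main}
[\widehat\theta_1^*-\theta_1,\ \widehat\theta_2^*-\theta_2]=AD_n+o(\delta_n).
\end{equation}
\end{prop}

The theorem is the case in which $D_n$ is an average of independent and identically distributed (i.i.d.) vectors, up to a negligible term.

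\begin{prop}[\citealp{DiNoia}]\label{normality}
Let $p\in\,]0,1/2]$ and assume that
\begin{equation}\label{Z}
p_*-p=\frac1n\sum_{i=1}^n(Z_i-\E[Z_1])+r_n,
\end{equation}
where the pairs $(X_i,Z_i)$ are i.i.d., $\E[Z_1^2]<\infty$, $r_n\to0$ almost surely and $\sqrt n\,r_n\to0$ in probability. Let $f_1,f_2$ be differentiable, with $\partial f_1/\partial z$ bounded. Then $[\widehat\theta_1^*,\widehat\theta_2^*]\to[\theta_1,\theta_2]$ almost surely and
$$\sqrt n\,[\widehat\theta_1^*-\theta_1,\ \widehat\theta_2^*-\theta_2]\xrightarrow{d}\mathcal N(0,\Sigma).$$
Here $\Sigma$ is the covariance matrix of $[W_1,W_2]=A\xi_1$, where $\xi_i=(Z_i,X_i',X_i'')$ and
$$X_i'=(1-p)^{X_i}-\E[X(1-p)^{X-1}]Z_i,\qquad X_i''=X_i(1-p)^{X_i}-\E[X^2(1-p)^{X-1}]Z_i.$$
\end{prop}

Writing out $A\xi_1$ gives exactly the r.v.s $W_1,W_2$ of \cite{DiNoia}. We follow two conventions that are implicit in their paper. First, differentiability is meant in the total sense, as their use of the Delta method requires. Second, the $Z_i$ are i.i.d. jointly with the $X_i$, as their use of the Central Limit Theorem requires. Without the latter convention $\Sigma$ would be ambiguous, since replacing $Z_i$ by $Z_{i+1}$ preserves \eqref{Z} but makes $Z_1$ independent of $X_1$.

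\section{Application to the discrete stable family}
\label{sec:stable}
This section is not needed for Proposition \ref{normality}. Let $g(s)=\exp(-\lambda(1-s)^a)$, with $a\in\,]0,1]$ and $\lambda>0$, and take
$$f_1(x,y,z)=-\frac{xz}{(1-x)\,y\log y},\qquad f_2(x,y,z)=-x^{-z}\log y.$$
Since $\E[X(1-x)^X]=(1-x)g'(1-x)=a\lambda x^{a-1}(1-x)g(1-x)$, we have
\begin{equation}\label{identities}
f_1(\E[h_X(x)])=a,\qquad f_2(x,g(1-x),a)=\lambda\qquad\text{for every }x\in\,]0,1[.
\end{equation}
With the rule $p_*=\max\{x\in\,]0,1/2]:\widehat g(1-x)\geq1/e\}$ of \cite{DiNoia}, the estimators \eqref{est} become
$$\widehat a=-\frac{p_*\,\widehat g\,'(1-p_*)}{\widehat g(1-p_*)\log\widehat g(1-p_*)},\qquad
\widehat\lambda=-p_*^{-\widehat a}\log\widehat g(1-p_*).$$
The identities \eqref{identities} force $Ab=0$, so that the choice of $p_*$ has no first-order effect, a phenomenon studied in general by \cite{Randles}. Hence the following inequality can take the place of \eqref{Z}.

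\begin{prop}\label{pbound}
Let $p=\min(\lambda^{-1/a},1/2)$. For every sample,
$$\widehat g\,'(1/2)\,|p_*-p|\leq|\widehat g(1-p)-g(1-p)|.$$
\end{prop}

Propositions \ref{expansion} and \ref{pbound} give one formula for all parameter values.

\begin{cor}\label{cor}
Let $p=\min(\lambda^{-1/a},1/2)$ and $\tau=\lambda p^a$. Then $[\widehat a,\widehat\lambda]\to[a,\lambda]$ almost surely and $\sqrt n\,[\widehat a-a,\widehat\lambda-\lambda]\xrightarrow{d}\mathcal N(0,\Sigma)$, where $\Sigma$ is the covariance matrix of
\begin{align*}
W_1&=\tau^{-1}e^{\tau}\big(pX(1-p)^{X-1}+a(1-\tau)(1-p)^{X}\big),\\
W_2&=-\lambda\big(\tau^{-1}e^{\tau}(1-p)^{X}+W_1\log p\big).
\end{align*}
\end{cor}

For $\lambda>2^a$ and for $\lambda<2^a$ these are the two limits in Corollary 1 of \cite{DiNoia}. No limit law is given there for $\lambda=2^a$.

\section{Discussion}
\label{sec:disc}
The original proof goes through the auxiliary statistic $f_1(p_*,\widehat g(1-p_*),\E_n[\widehat m])$, a separate consistency argument, an expansion for each of two empirical averages, and a limit law for each estimator. Here one Taylor expansion, one second-moment bound and the definition of the derivative yield \eqref{main}, and the Central Limit Theorem is applied once.

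The shorter route also settles two points in the original argument (equation numbers refer to the arXiv version). First, the distance between $\widehat\theta_1^*$ and the auxiliary statistic is shown there to be $O(n^{-1/2})$. This suffices for consistency, but their expansion (20) needs $o_P(n^{-1/2})$, so a further step is required unless $f_1$ is affine in $z$. Second, their inequality (17), namely $|(1-p_*)^{X_i}-(1-p)^{X_i}|\leq X_i2^{1-X_i}|p_*-p|$, fails for $X_i=2$ and distinct $p,p_*\leq1/2$, although it is easily repaired. Neither point affects the validity of the theorem.

Finally, the proof uses differentiability only at $P_0$ and $P_1$, and it uses the bound on $\partial f_1/\partial z$ only through \eqref{growth}. This is convenient in Section \ref{sec:stable}, where $\partial f_1/\partial z$ is not globally bounded.

\appendix
\section*{Appendix}

\section{Proofs}

\subsection*{Proof of Proposition \ref{expansion}}
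By the Strong Law of Large Numbers and $p_*\to p$, almost surely $\delta_n\to0$ and $n^{-1}\sum_{i=1}^nh'_{X_i}(p)\to b$. Fix a sequence of observations with these properties, let $n$ be large, and put $V=(p_*,\widehat g(1-p_*),\widehat m)$.

The first coordinate of $D_n$ is $p_*-p$, so $|p_*-p|\leq\delta_n$. As the $h_k''$ are uniformly bounded, Taylor's formula gives
\begin{equation}\label{mean}
\E_n[V]=\frac1n\sum_{i=1}^nh_{X_i}(p_*)=\frac1n\sum_{i=1}^nh_{X_i}(p)+(p_*-p)(b+o(1))=P_0+D_n+o(\delta_n).
\end{equation}
Given the sample, the only random coordinate of $V$ is $\widehat m$. It is an average of independent terms, the $i$-th of which lies in $[0,T_i]$, and $\E_n[T_i^2]\leq2/p_*^2$. Hence, for some $M$ not depending on $n$,
\begin{equation}\label{second}
\E_n\big[|V-P_0|^2\big]\leq\big|\E_n[V]-P_0\big|^2+\frac{2}{np_*^2}\leq M^2\delta_n^2.
\end{equation}

Let $R(v)=f_1(v)-\theta_1-A_1(v-P_0)$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
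$$|R(v)|\leq\varepsilon|v-P_0|+C_\varepsilon|v-P_0|^2\qquad\text{on }N\times[0,\infty[.$$
Indeed, the first term suffices in a small ball around $P_0$, by differentiability, and the second suffices outside that ball, by \eqref{growth}. By \eqref{mean}, the first two coordinates of $V$ eventually lie in $N$. Thus \eqref{second} and the Cauchy--Schwarz inequality give $\E_n[|R(V)|]\leq\varepsilon M\delta_n+C_\varepsilon M^2\delta_n^2$. Since $\delta_n\to0$ and $\varepsilon$ is arbitrary, $\E_n[R(V)]=o(\delta_n)$, and therefore
$$\widehat\theta_1^*-\theta_1=A_1(\E_n[V]-P_0)+\E_n[R(V)]=A_1D_n+o(\delta_n).$$
Together with the first two coordinates of \eqref{mean}, this shows that
$$(p_*,\widehat g(1-p_*),\widehat\theta_1^*)=P_1+(D_{n,1},D_{n,2},A_1D_n)+o(\delta_n),$$
and differentiability of $f_2$ at $P_1$ gives $\widehat\theta_2^*-\theta_2=A_2D_n+o(\delta_n)$.\qed

\subsection*{Proof of Proposition \ref{normality}}
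Condition \eqref{growth} holds because $f_1$ is bounded near $P_0$ and Lipschitz in $z$, uniformly in $(x,y)$. Moreover, $p_*\to p$ almost surely by \eqref{Z} and the Strong Law of Large Numbers. So Proposition \ref{expansion} applies and gives consistency. Since $h_{X_i}(p)+Z_ib=\xi_i+(p,0,0)$, substituting \eqref{Z} into \eqref{D} yields
$$D_n=\frac1n\sum_{i=1}^n(\xi_i-\E[\xi_1])+r_nb.$$
By the Central Limit Theorem, $\sqrt nD_n\xrightarrow{d}\mathcal N(0,\operatorname{Var}[\xi_1])$. In particular $\sqrt n\,\delta_n=O_P(1)$, so the remainder in \eqref{main} is $o_P(n^{-1/2})$, and Slutsky's Theorem gives the limit $\mathcal N(0,\operatorname{Var}[A\xi_1])$.\qed

\subsection*{Proof of Proposition \ref{pbound}}
If $p<p_*$, then $p<1/2$ and $g(1-p)=1/e\leq\widehat g(1-p_*)\leq\widehat g(1-p)$. If $p_*<p$, then $p_*<1/2$ and $\widehat g(1-p)\leq\widehat g(1-p_*)=1/e\leq g(1-p)$. In every case,
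$$|\widehat g(1-p)-\widehat g(1-p_*)|\leq|\widehat g(1-p)-g(1-p)|.$$
The left-hand side is at least $\widehat g\,'(1/2)|p_*-p|$, because $\widehat g\,'$ is non-decreasing on $[1/2,1]$.\qed

\subsection*{Proof of Corollary \ref{cor}}
Both $\widehat g(1-p)$ and $\widehat g\,'(1/2)$ are averages of bounded i.i.d. r.v.s, with means $g(1-p)$ and $g'(1/2)>0$. Hence Proposition \ref{pbound} gives $p_*\to p$ almost surely and $\sqrt n(p_*-p)=O_P(1)$, so that $\sqrt n\,\delta_n=O_P(1)$. Since $p$ and $g(1-p)=e^{-\tau}$ lie in $]0,1[$, the functions $f_1,f_2$ satisfy the conditions of Proposition \ref{expansion}, which gives consistency.

Differentiating \eqref{identities} at $x=p$ gives $Ab=0$. Thus \eqref{main} becomes
$$[\widehat a-a,\ \widehat\lambda-\lambda]=\frac1n\sum_{i=1}^nA\big(h_{X_i}(p)-P_0\big)+o_P(n^{-1/2}).$$
Finally,
$$\frac{\partial f_1}{\partial y}(P_0)=\frac{a(1-\tau)e^\tau}{\tau},\qquad
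\frac{\partial f_1}{\partial z}(P_0)=\frac{pe^\tau}{(1-p)\tau},$$
$$\frac{\partial f_2}{\partial y}(P_1)=-\frac{\lambda e^\tau}{\tau},\qquad
\frac{\partial f_2}{\partial z}(P_1)=-\lambda\log p.$$
Therefore $Ah_X(p)$ differs from $[W_1,W_2]$ by a constant vector, and the Central Limit Theorem completes the proof.\qed

\end{document}
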